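# A Two-Thirds Law for Bounded Equilibria of the Infinite-Dimensional Insider Trading Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which spectra the information intensity operator of Keller and Tseng (2026) can have if their many-asset Kyle game is to admit an equilibrium. Payoffs are bounded in $L^2$, portfolios are square-integrable, and the insider may randomize. We prove that a nonincreasing nonnegative sequence $(\lambda_k)$ is the centered, normalized spectrum of some game with an equilibrium in norm-bounded portfolios if and only if $\sum_k\lambda_k^{2/3}<\infty$. The exponent reflects a cube-root law. In every equilibrium, demand for a small payoff factor that can vary separately from the others is at least of the order of the cube root of its volatility. We construct pure equilibria of infinite rank that attain this order, in games with one dominant factor and uncertainty about whether there is news. We also exhibit location families with no equilibrium, pure or mixed.

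## 1 Introduction

In the one-period model of Kyle (1985), the insider's order has the same variance as the noise order, however little his information is worth. The linear equilibrium with finitely many Gaussian assets has the same property in every direction (Caballé and Krishnan, 1994; García del Molino et al., 2020). Beyond linear equilibria, the one-period theory mostly concerns a single asset. Cho and El Karoui (2000) solve the Bernoulli case. Kühn and Lorenz (2025) obtain mixed equilibria when values, noise and orders are bounded. Monteiro and Tourky (2026) prove uniqueness in the Gaussian case, building on McLennan, Monteiro and Tourky (2017). In continuous time, Back et al. (2021) treat finitely many non-Gaussian assets.

Keller and Tseng (2026) formulate the one-period game for a continuum of Arrow–Debreu securities. They summarize the insider's advantage by an *information intensity operator* $\mathbf L$, whose eigenvalues measure the volatilities of the payoff factors. Their setting raises a question with no finite-dimensional counterpart. A square-integrable portfolio cannot match the noise in infinitely many orthogonal directions, so the insider must trade very little in small factors. The prices of those factors then barely respond to orders, which invites him to trade more. For which spectra of $\mathbf L$ can these two forces be reconciled?

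We answer this question for *bounded* equilibria, those whose portfolios are bounded in $L^2$ norm. On a compact signal space, every equilibrium in the sense of Keller and Tseng is bounded. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the normalized factor volatilities. For payoffs bounded in $L^2$, we prove three results.

1. **Two-thirds law.** A bounded equilibrium, pure or mixed, requires $\sum\lambda_k^{2/3}<\infty$. Conversely, every such sequence is the spectrum of some Arrow–Debreu game with a bounded pure equilibrium (Theorems 3.2 and 5.5).
2. **Cube-root law.** In any equilibrium, bounded or not, demand for a factor of small volatility $\lambda$ that can vary separately from the others has standard deviation at least a constant times $\lambda^{1/3}$ (Theorem 4.1).
3. **Attainment.** Suppose news occurs with probability $2/3$ and consists of independent binary shocks, one of which is sufficiently dominant. Then there is a pure equilibrium with demand of exact order $\lambda_k^{1/3}$ (Theorem 5.1).

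The mechanism behind the third result is that the insider fears detection. Suppose he is expected to trade $\pm a$ in a small factor. An order $\theta$ raises the market maker's log odds that there is news by roughly $a^2\theta^2/2$, and this worsens the price of the dominant factor. At $\theta=a$ the marginal cost is of order $a^3$, while the marginal gain is of order $\lambda$. Hence $a\asymp\lambda^{1/3}$, and square-integrability becomes $\sum\lambda_k^{2/3}<\infty$. Uncertainty about the existence of news is the modeling device of Easley and O'Hara (1992).

The closest earlier result is the existence theorem of Keller and Tseng, which is stated without a spectral restriction. Our results show that it cannot hold in that generality, and Remark 3.4 explains the discrepancy. We use their model and the form of their first-order condition, which we rederive.

Section 2 sets up the game. Section 3 obtains the spectral restriction from the market maker's inference, and Section 4 obtains the cube-root bound from the insider's incentives. Section 5 builds the equilibria, Section 6 describes their price discovery, and Section 7 records what remains open.

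## 2 Model

### 2.1 The Trading Game

A risk-neutral insider observes a signal $s$ in a standard Borel space $S$ with prior $\mu$. Given $s$, security $x\in[\underline x,\bar x]$ has expected payoff $\eta(x,s)$. We speak of an *Arrow–Debreu game* when each $\eta(\cdot,s)$ is a probability density. The insider submits a portfolio $W$. The market maker observes
$$d\omega_x=W(x)\,dx+\sigma(x)\,dB_x,$$
where $B$ is an independent Brownian motion, and prices each security at its posterior mean.

Let $H=L^2([\underline x,\bar x])$, with norm $|\cdot|$. The following assumption is in force throughout.

**Assumption 1.** The map $s\mapsto\eta(\cdot,s)\in H$ is measurable and bounded. The function $\sigma$ is measurable, bounded, and bounded below by a positive constant.

We measure orders in units of noise:
$$X=W/\sigma,\qquad v=v(s)=\sigma\Big(\eta(\cdot,s)-\int_S\eta(\cdot,u)\,\mu(du)\Big).$$
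Then $\mathbb Ev=0$ and $|v|\le M$ for some $M$. The observation becomes $Y=X+Z$, where $Z$ is white noise on $H$. In any orthonormal basis, $Z$ is a sequence of independent standard normals. Normalizing the price $P$ in the same way as $v$, the insider's profit is $\langle X,v-P\rangle$.

Let $\mathbb P_\theta$ be the law of $\theta+Z$ for $\theta\in H$. By the Cameron–Martin theorem, it has density
$$\mathcal E_\theta=\exp\big(\langle\theta,Y\rangle-|\theta|^2/2\big)$$
with respect to $\mathbb P_0$.

A *strategy* is a joint law $\nu$ of $(s,X)$ on $S\times H$ with first marginal $\mu$. It induces the posterior and the price
$$\pi_Y(ds,d\theta)=\frac{\mathcal E_\theta}{m}\,\nu(ds,d\theta),\qquad m=\int\mathcal E_\theta\,d\nu,\qquad P(Y)=\pi_Y[v].$$
The expected price, cost and profit of an order $\theta$ are
$$\bar P(\theta)=\mathbb E_\theta P,\qquad \Psi(\theta)=\langle\theta,\bar P(\theta)\rangle,\qquad J(\theta;v)=\langle\theta,v\rangle-\Psi(\theta).$$
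They do not depend on the version of $P$, because all the $\mathbb P_\theta$ are equivalent.

**Definition 1.** A strategy is an **equilibrium** if, almost surely, $X$ maximizes $J(\cdot\,;v)$ over $H$. It is *pure* if $X$ is a function of $s$. It is *bounded* if $|X|\le R$ almost surely for some $R$, and has *finite variance* if $\mathbb E|X|^2<\infty$.

The map $\theta\mapsto\mathcal E_\theta$ is smooth into $L^2(\mathbb P_0)$, and $P$ is bounded. Hence $\Psi$ is smooth, and every equilibrium satisfies
$$v=\nabla\Psi(X)\quad\text{almost surely}.\tag{1}$$

**Remark 2.1.** Keller and Tseng consider pure strategies that are continuous from $S$ into a Hölder space. Hölder portfolios are dense in $H$, $\Psi$ is continuous, and their pathwise posterior is a version of $\pi_Y$. Their equilibria therefore satisfy Definition 1, and are bounded when $S$ is compact.

### 2.2 The Information Spectrum

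**Definition 2.** The **information spectrum** $\lambda_1\ge\lambda_2\ge\cdots$ consists of the singular values of
$$V:H\to L^2(\mu)\subset L^2(\nu),\qquad Vh=\langle h,v\rangle.$$

These are the standard deviations of the principal components of $v$.

For a compact operator $A$, let $\|A\|_r^r$ be the sum of the $r$-th powers of its singular values. The Schatten class $\mathcal S_r$ consists of the operators with $\|A\|_r<\infty$. Thus $\mathcal S_2$ is the Hilbert–Schmidt class and $\mathcal S_1$ the trace class. We use the standard inequalities (McCarthy, 1967)
$$\|A_1A_2A_3\|_{2/3}\le\|A_1\|_2\|A_2\|_2\|A_3\|_2,\qquad \|A_1+A_2\|_{2/3}^{2/3}\le\|A_1\|_{2/3}^{2/3}+\|A_2\|_{2/3}^{2/3}.\tag{2}$$

Keller and Tseng define $\mathbf L$ as the positive square root of the operator on $L^2(\mu)$ with kernel $\int\eta(x,s)\eta(x,u)\sigma^{-2}(x)\,dx$. Its nonzero eigenvalues are the nonzero singular values of $h\mapsto\langle h,\eta(\cdot,s)/\sigma\rangle$. This map differs from $h\mapsto V(h/\sigma^2)$ by an operator of rank at most one. Consequently,
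$$\mathbf L\in\mathcal S_r\iff\sum_k\lambda_k^r<\infty.$$

### 2.3 Independent Binary Factors

We will repeatedly use two facts. The first is that Gaussian convolution preserves log-concavity (Prékopa, 1973). The second is that a scalar $y\sim\mathcal N(z,1)$ satisfies
$$\mathbb E\big[\operatorname{sgn}y\,\big|\,|y|\big]=\tanh(z|y|).\tag{3}$$

Let $v=c\,\xi h$, with $c>0$, a unit vector $h$ and a fair sign $\xi$. This is the symmetric case of Cho and El Karoui (2000), and $X=\xi h$ is an equilibrium. Indeed, when $\xi=1$ the order $zh$ earns $cz\,\mathbb E[1-\tanh y]$ with $y\sim\mathcal N(z,1)$. This is nonpositive for $z\le0$ and log-concave for $z>0$. Its derivative at $z=1$ is $c\,\mathbb E[\tanh^2y-\tanh y]$, which vanishes by (3).

For independent games on orthogonal subspaces, prices and profits separate, so finitely many equilibria combine into an equilibrium. The binary order has unit size whatever $c$ is. Infinitely many binary factors therefore cannot be combined in this way.

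## 3 The Market Maker's Inference

### 3.1 Derivatives of the Price

For a unit vector $h$, write $X_h=\langle X,h\rangle$, and define $Y_h$ and $Z_h$ likewise. We record the usual exponential-family identities.

**Lemma 3.1.** *For any strategy and unit vector $h$, the price has a version that is smooth in direction $h$, with*
$$\partial_hP=\pi_Y[(v-P)X_h],\qquad |\partial_h^2P|\le2M\operatorname{Var}(X_h\mid Y).$$

*Proof.* Write $\theta=\theta_hh+\theta^\perp$, so that $\mathcal E_\theta=\exp(\theta_hY_h-\theta_h^2/2)\,\mathcal E_{\theta^\perp}$. The second factor does not involve $Y_h$ and is almost surely $\nu$-integrable. The Gaussian decay of the first factor justifies differentiating in $Y_h$ under the integral. This gives the first formula, and also $\partial_h^2P=\pi_Y[(v-P)(X_h-\pi_Y[X_h])^2]$. Finally, $|v-P|\le2M$. ∎

### 3.2 Restrictions on the Spectrum

The next theorem makes no structural assumption on payoffs. Write $\mathbf 1_R$ for the indicator of $\{|X|\le R\}$.

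**Theorem 3.2 (Spectral Restriction).**

*(i) If there is an equilibrium with $|X|\le R$, then*
$$\sum_k\lambda_k^{2/3}\le\big(Me^{4R^2}\big)^{2/3}\big(1+(2R^2)^{2/3}\big).$$
*In particular, $\mathbf L\in\mathcal S_{2/3}$.*

*(ii) In any equilibrium, $\mathbf 1_RV$ is trace class for every $R$.*

*Proof.* (i) *Step 1: Inference is Hilbert–Schmidt.* Let $\mathbb Q=m\,\mathbb P_0$ be the law of $Y$. For $g\in L^2(\nu)$, define
$$U_0g=\pi_Y[g],\qquad U_1g=\pi_Y[gX],\qquad U_2g=\pi_Y[g(v-P)].$$
The first operator maps into $L^2(\mathbb Q)$ and the other two into $L^2(\mathbb Q;H)$. Their kernels are $\mathcal E_\theta/m$ multiplied by $1$, $\theta$ and $v-P$, respectively. By Jensen's inequality, $1/m\le\int\mathcal E_{\theta'}^{-1}d\nu$. Hence
$$\iint\frac{\mathcal E_\theta^2}{m^2}\,d\nu\,d\mathbb Q\le\iint\mathbb E_0\frac{\mathcal E_\theta^2}{\mathcal E_{\theta'}}\,d\nu\,d\nu=\iint e^{|\theta-\theta'|^2}d\nu\,d\nu\le e^{4R^2}.$$
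The three Hilbert–Schmidt norms are therefore at most $e^{2R^2}$, $Re^{2R^2}$ and $2Me^{2R^2}$. The first two adjoints are
$$(U_0^*f)(s,\theta)=\mathbb E_\theta f,\qquad (U_1^*f)(s,\theta)=\mathbb E_\theta\langle\theta,f\rangle.$$

*Step 2: Factoring the first-order condition.* Since $\partial_hP$ is bounded, (1) and Lemma 3.1 give, for $\nu$-almost every $(s,\theta)$,
$$\langle h,v(s)\rangle=\mathbb E_\theta\langle h,P\rangle+\mathbb E_\theta\big\langle\theta,\pi_Y[(v-P)X_h]\big\rangle.$$
This is the decomposition into execution price and price impact of Keller and Tseng (2026, Theorem 4.2). With $Ah=\langle h,X\rangle$, it reads
$$V=U_0^*U_0V+U_1^*U_2A.$$
We have $\|V\|_2\le M$ and $\|A\|_2\le R$. Each term on the right is thus a product of three Hilbert–Schmidt operators, and (2) gives the bound.

(ii) Expand $P\in L^2(\mathbb P_0;H)$ in Wiener chaos (Nualart, 2006, Section 1.1):
$$P=\sum_{n\ge0}I_n(f_n),\qquad f_n\in H\otimes H^{\otimes n},\qquad\sum_n n!\,|f_n|^2\le M^2.$$
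Here $I_n$ is the $n$-fold Wiener integral. Since $\mathcal E_\theta=\sum_nI_n(\theta^{\otimes n})/n!$, we obtain $\Psi(\theta)=\sum_n\langle\tilde f_n,\theta^{\otimes(n+1)}\rangle$, where $\tilde f_n$ is the full symmetrization of $f_n$. By (1),
$$\mathbf 1_RVh=\sum_n(n+1)\,\mathbf 1_R\langle\tilde f_n,h\otimes X^{\otimes n}\rangle.$$
Contraction with $\tilde f_n$ maps $H$ to $H^{\otimes n}$ with Hilbert–Schmidt norm at most $M/\sqrt{n!}$. The map $g\mapsto\mathbf 1_R\langle g,X^{\otimes n}\rangle$ has Hilbert–Schmidt norm at most $R^n$. Thus
$$\|\mathbf 1_RV\|_1\le M\sum_n\frac{(n+1)R^n}{\sqrt{n!}}<\infty.\qquad∎$$

The restriction can bind even when the signal is one-dimensional.

**Corollary 3.3 (Location Signals).** *Let $s$ be uniform on $[0,1]$, let the state space be $[0,2]$, and let $\eta(x,s)=f(x-s)$ for a square-integrable density $f$ supported in $[0,1]$. Put $\hat f(k)=\int_0^1f(x)e^{2\pi ikx}dx$. An equilibrium requires $\sum_k|\hat f(k)|<\infty$. A bounded equilibrium requires $\sum_k|\hat f(k)|^{2/3}<\infty$.*

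*Proof.* After complexification, the functions $h_k=2^{-1/2}e^{2\pi ikx}$, $k\ne0$, are orthonormal in $H$, and
$$V(h_k/\sigma)=2^{-1/2}\hat f(k)\,e^{2\pi iks}.$$
These images are orthogonal, so Theorem 3.2(i) gives the second claim.

For the first, choose $R$ with $\mathbb P(|X|\le R)>0$. Then
$$\big\langle\mathbf 1_RV(h_k/\sigma),e^{2\pi iks}\big\rangle_{L^2(\nu)}=2^{-1/2}\hat f(k)\,\mathbb P(|X|\le R).$$
The diagonal of a trace-class operator between two orthonormal systems is absolutely summable, so Theorem 3.2(ii) gives the claim. ∎

In particular, no equilibrium exists if $f$ has a jump inside $(0,1)$, as the uniform density on $[0,1/2]$ does. The continuous density $\frac8\pi\sqrt{x(1-x)}$ has $|\hat f(k)|\asymp|k|^{-3/2}$, so it admits no bounded equilibrium.

**Remark 3.4.** These examples conflict with the general existence statement of Keller and Tseng (2026, Theorem 6.2). That statement rests on a reduction intended to remove the payoffs from the game. Take $\sigma\equiv1$ and a portfolio $\int\beta(u)\eta(\cdot,u)\mu(du)$. In the coordinate $\hat\beta=\mathbf L\beta\in L^2(\mu)$ the noise is white, but the payoff at signal $s$ is $(\mathbf L\hat\beta)(s)$ rather than $\hat\beta(s)$. Whitening the noise thus leaves $\mathbf L$ in the payoff.

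## 4 The Insider's Portfolio Choice

We now bound demand one factor at a time, without assuming that orders are bounded. For a unit vector $h$, let $\lambda(h)=(\mathbb E\langle v,h\rangle^2)^{1/2}$.

**Definition 3.** Let $\alpha\in(0,1]$. A unit vector $h$ with $\lambda(h)>0$ is an **$\alpha$-separate factor** if there are jointly distributed signals $s,s'$, each with law $\mu$, such that $v(s')-v(s)=\Delta h$ for a scalar $\Delta$ with $\mathbb P(|\Delta|\ge\alpha\lambda(h))\ge\alpha$.

For example, suppose $\langle v,h\rangle$ is nondegenerate and independent of the rest of $v$. Resampling it and applying the Paley–Zygmund inequality shows that $h$ is $\alpha$-separate, with $\alpha$ depending only on its kurtosis.

**Theorem 4.1 (Cube-Root Bound).** *For each $\alpha\in(0,1]$ there is $\kappa_\alpha>0$, depending only on $\alpha$, with the following property. Consider any equilibrium, and let $R>0$ satisfy $\mathbb P(|X|>R)\le\alpha/4$. Then every $\alpha$-separate factor $h$ satisfies*
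$$\operatorname{Var}X_h\ge\kappa_\alpha\min\Big\{1,\Big(\frac{\lambda(h)}{MR}\Big)^{2/3}\Big\}.$$

*Proof.* Write $\lambda=\lambda(h)$ and $a^2=\operatorname{Var}X_h$, which we may assume finite. Let $\tau\in(0,1]$ be any number with $\tau\ge8a/\sqrt\alpha$. We estimate from both sides the second difference
$$\mathcal D=\Psi(X+\tau h)+\Psi(X-\tau h)-2\Psi(X).$$

*Step 1: Small demand requires a curved cost.* This step is a local form of the familiar duality between smoothness and strong convexity. Attach equilibrium orders $X,X'$ to the signals of Definition 3, and write $v,v'$ for their payoffs. Optimality of $X$ gives
$$D(t):=J(X;v)-J(X+th;v)\ge0,$$
and $\mathcal D=D(\tau)+D(-\tau)$. Optimality of $X'$ and of $X$ also gives
$$J(X';v')\ge J(X+th;v')=J(X;v)-D(t)+\Delta(X_h+t),$$
$$J(X;v)\ge J(X';v)=J(X';v')-\Delta X_h'.$$
Adding these with $t=\tau\operatorname{sgn}\Delta$ yields $\mathcal D\ge|\Delta|\,(\tau-|X_h-X_h'|)$.

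By Chebyshev's inequality, $\mathbb P(|X_h-X_h'|>\tau/2)\le16a^2/\tau^2\le\alpha/4$. So with probability at least $\alpha/2$ we have $|X_h-X_h'|\le\tau/2$, $|X|\le R$ and $|\Delta|\ge\alpha\lambda$ together. Since $\mathcal D\ge0$,
$$\mathbb E[\mathbf 1_R\mathcal D]\ge\alpha^2\lambda\tau/4.\tag{4}$$

*Step 2: Small demand produces little curvature.* We have
$$\mathcal D=\tau\big\langle h,\bar P(X+\tau h)-\bar P(X-\tau h)\big\rangle+\big\langle X,\bar P(X+\tau h)+\bar P(X-\tau h)-2\bar P(X)\big\rangle.$$
Under the expectation, shifting $Y$ by $th$ amounts to multiplying by $e^{tZ_h-t^2/2}$. Also $\mathbb E\langle h,P\rangle^2\le\lambda^2$. The contribution of the first term to $\mathbb E[\mathbf 1_R\mathcal D]$ is therefore
$$\tau\,\mathbb E\big[\mathbf 1_R\langle h,P\rangle\,2e^{-\tau^2/2}\sinh(\tau Z_h)\big]\le2\tau\lambda\sqrt{\sinh\tau^2}\le3\lambda\tau^2.$$

Put $N(Y)=\operatorname{Var}(X_h\mid Y)$. By Lemma 3.1, the second term contributes at most
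$$2MR\,\tau^2\sup_{|t|\le\tau}\mathbb EN(Y+th).$$
We have $\mathbb EN\le a^2\le\tau^2$. Since $X_h+Z_h$ is observed, $N=\operatorname{Var}(Z_h\mid Y)$, and so $\mathbb EN^2\le3$. For $|t|\le\tau\le1$, the inequality $e^{tz}\le3+\tau^2z^2e^{|z|}$ and Cauchy–Schwarz give
$$\mathbb EN(Y+th)=\mathbb E\big[Ne^{tZ_h-t^2/2}\big]\le C\tau^2,$$
with $C$ an absolute constant.

*Step 3: Comparison.* Together with (4), these bounds give
$$\alpha^2\lambda/4\le3\lambda\tau+2CMR\,\tau^3.$$
This fails at $\tau_*=\min\{\alpha^2/48,\ (\alpha^2\lambda/(32CMR))^{1/3}\}$. Hence $8a/\sqrt\alpha>\tau_*$, which proves the theorem. ∎

In economic terms, the insider holds back in a factor only if his cost is sufficiently convex in that direction. The market maker's inference supplies this convexity only to the extent that she expects him to trade there.

## 5 Equilibrium

### 5.1 A Game with Event Uncertainty

Fix an orthonormal sequence $(e_k)_{k\ge0}$ in $H$ and square-summable amplitudes $c_k>0$. In the **event game**, the signal is $s=(\zeta,\xi_0,\xi_1,\dots)$ and
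$$v=\zeta\sum_{k\ge0}c_k\xi_ke_k.$$
The coordinates of $s$ are independent, the $\xi_k$ are fair signs, and $\zeta\in\{0,1\}$ has mean $2/3$. Good news, bad news and no news about factor $0$ are thus equally likely. This probability is chosen to simplify Lemma 5.2 and is unrelated to the exponent $2/3$. The information spectrum consists of the numbers $\sqrt{2/3}\,c_k$.

**Theorem 5.1.** *There is an absolute constant $\delta_0>0$ such that, whenever $\sum_{k\ge1}(c_k/c_0)^{2/3}\le\delta_0$, the event game has a bounded pure equilibrium*
$$X=\zeta\sum_{k\ge0}a_k\xi_ke_k,\qquad a_k>0.\tag{5}$$
*The order is optimal at every signal, and $c_k/a_k^3$ converges to a limit $\Gamma\in(0,\infty)$.*

The proof occupies Sections 5.1–5.4. Rescaling all payoffs does not change equilibrium orders, so we set
$$c_0=1,\qquad\varepsilon^2=\sum_{k\ge1}c_k^{2/3}.$$

Suppose the market maker believes (5) for some positive square-summable $a$. Subscripts on $Y$, $Z$ and $\theta$ denote coordinates along the $e_k$. Put
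$$u_k=a_kY_k,\qquad T_k=\tanh u_k,\qquad\rho=2e^{-a_0^2/2},\qquad w=\sum_{k\ge1}\Big(\log\cosh u_k-\frac{a_k^2}2\Big).$$
The series converges almost surely under each $\mathbb P_\theta$, since $0\le\log\cosh u\le u^2/2$. Let $q$ be the posterior probability of $\zeta=1$. Bayes' rule on finitely many coordinates and martingale convergence give
$$\frac q{1-q}=\rho e^w\cosh u_0,\qquad P=q\sum_kc_kT_ke_k,\qquad\Psi(\theta)=\sum_kc_k\theta_k\,\mathbb E_\theta[qT_k].\tag{6}$$

Orders orthogonal to all the $e_k$ have no effect. Since $q$ depends only on the $|Y_k|$, the cost $\Psi$ is even in each coordinate, and it is nonnegative by (3). An insider with $\zeta=0$ therefore optimally abstains. By symmetry, it remains to treat the payoff $v^+=\sum_kc_ke_k$ and orders with all $\theta_k\ge0$.

Let $\Phi_k(a)$ be the derivative of $J(\theta;v^+)$ in $\theta_k$ at $\theta=a$. To compute it, use $\partial_kq=a_kq(1-q)T_k$ and $\partial_kT_k=a_k(1-T_k^2)$. By (3), under $\mathbb P_a$ and given all the $|Y_j|$, the $T_j$ are independent with means $T_j^2$. It follows that
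$$\Phi_k(a)=c_k\,\mathbb E_a\big[(1-qT_k^2)(1-a_k^2q)\big]-a_k^3\Gamma_k,\tag{7}$$
where
$$\Gamma_k=\mathbb E_a\Big[q(1-q)\frac{T_k^2}{a_k^2}\sum_{j\ne k}c_ja_jT_j^2\Big].$$

### 5.2 The Dominant Factor

For a fixed number $w\in(-\infty,\infty]$, the profit from an order $z$ in factor $0$ is
$$F(z,w)=z\,\mathbb E[1-q_w(u)\tanh u],\qquad u=a_0(z+Z_0),\qquad q_w(u)=\frac{\rho\cosh u}{e^{-w}+\rho\cosh u}.$$
We suppress the dependence of $F$ on the belief $a_0$. Set $I=[1,2\sqrt{\log2}]$ and $\phi(a_0)=F_z(a_0,0)$. For $a_0\in I$ we have $\frac12\le\rho<\sqrt2$.

**Lemma 5.2.** *Let $a_0\in I$.*

*(i) For $z>0$ and finite $w\ge-1$, we have $0<F\le Cze^{-z}$ and $0<-F_w\le C$, with $C$ absolute.*

*(ii) If $\phi(a_0)=0$, then $(a_0,0)$ is the unique maximizer of $F$ on $[0,\infty)\times[0,\infty]$, and $F_{zz}(a_0,0)<0$.*

*(iii) The function $\phi$ is positive at the left endpoint of $I$ and negative at the right endpoint.*

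*Proof.* (i) Both $1-\tanh u$ and $1-q_w(u)$ are at most $Ce^{-u}$. Their sum bounds $1-q_w\tanh u$, and $\mathbb Ee^{-u}\le4e^{-z}$. Moreover, $-F_w=z\,\mathbb E[q_w(1-q_w)\tanh u]$. This is bounded by the same estimates and is positive by (3).

(ii) We first show that
$$1-q_0(u)\tanh u=\frac{1+\rho e^{-u}}{1+\rho\cosh u}$$
is log-concave. The second derivative of its logarithm is
$$\frac{\rho e^{-u}}{(1+\rho e^{-u})^2}-\frac{\rho(\cosh u+\rho)}{(1+\rho\cosh u)^2}.$$
This is nonpositive because, for $\frac12\le\rho\le\sqrt2$,
$$\begin{aligned}&(\cosh u+\rho)\,e^u(1+\rho e^{-u})^2-(1+\rho\cosh u)^2\\&\qquad=\Big(\frac12-\frac{\rho^2}4\Big)e^{2u}+\frac{\rho^2}4e^{-2u}+\rho e^u+\rho^3e^{-u}+\Big(2\rho^2-\frac12\Big)\ge0.\end{aligned}$$
Prékopa's theorem now gives $\partial_z^2\log F(z,0)\le-1/z^2$ for $z>0$. So a critical point of $F(\cdot,0)$ is its unique maximizer and is nondegenerate. By (i), $F$ is strictly decreasing in $w$ for $z>0$, and it vanishes at $z=0$.

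(iii) The computation leading to (7) gives
$$\phi(a_0)=\mathbb E\big[(1-q_0\tanh^2u)(1-a_0^2q_0)\big],\qquad u\sim\mathcal N(a_0^2,a_0^2).$$
This is positive at $a_0=1$. At $a_0^2=4\log2$ we have $\rho=\frac12$. Removing the drift and symmetrizing gives, with $r=\cosh(a_0Z_0)$,
$$\phi(a_0)=\frac14\,\mathbb E\Big[\frac{r(2r+1)}{(r+2)^2}\Big(\frac2r+1-a_0^2\Big)\Big].$$
The first factor is positive and increasing in $r$, and the second is decreasing. Their covariance is thus nonpositive, and it suffices that the second factor have negative mean. Since $\int_{\mathbb R}du/\cosh u=\pi$,
$$\mathbb E[2/r]\le\sqrt{2\pi}/a_0<1.51<1.77<a_0^2-1.\qquad∎$$

### 5.3 Solving the First-Order Conditions

The function
$$\gamma(a_0)=a_0\,\mathbb E\big[q_0(u)(1-q_0(u))\tanh^2u\big],\qquad u\sim\mathcal N(a_0^2,a_0^2),$$
is continuous and positive on $I$. Fix an absolute constant $K>1$ with $2K^{-3}\le\gamma\le K^3/2$ on $I$, and define the box
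$$\mathcal B=I\times\prod_{k\ge1}\big[K^{-1}c_k^{1/3},\,Kc_k^{1/3}\big].$$
This is a compact convex subset of $\ell^2$, on which norm and coordinatewise convergence agree. We assume $K\varepsilon\le1$. All constants below are absolute.

**Lemma 5.3.** *If $\varepsilon$ is below an absolute threshold, there is $a\in\mathcal B$ with $\Phi_k(a)=0$ for every $k$. For any such $a$,*
$$\frac{c_k}{a_k^3}\longrightarrow\Gamma:=\mathbb E_a\Big[q(1-q)\sum_jc_ja_jT_j^2\Big]\in(0,\infty).$$

*Proof.* Under $\mathbb P_a$ we have $u_k=a_k(a_k+Z_k)$. Use $\log\cosh u\le u^2/2$ and $|\tanh u-u|\le|u|^3/3$. Uniformly on $\mathcal B$ and in $k\ge1$, these give
$$\|w\|_{L^2}\le C\varepsilon^2,\qquad\big\|T_k^2/a_k^2-Z_k^2\big\|_{L^2}\le Ca_k\le CK\varepsilon.\tag{8}$$
Also $|q-q_0(u_0)|\le|w|$ and $\sum_{j\ge1}c_ja_j\le K\varepsilon^4$. Substituting in (7), and using the independence of $Z_k$ and $u_0$, we get
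$$\Phi_0=\phi(a_0)+O(\varepsilon),\qquad\Phi_k=c_k\big(1+O(a_k^2)\big)-a_k^3\big(\gamma(a_0)+O(\varepsilon)\big)\quad(k\ge1).\tag{9}$$

For small $\varepsilon$, Lemma 5.2(iii) and the choice of $K$ show that each $\Phi_k$ is positive on the lower $k$-th face of $\mathcal B$ and negative on the upper one. Each $\Phi_k$ is continuous on $\mathcal B$ by dominated convergence. Map $a$ to the point whose $k$-th coordinate is the projection of $a_k+\Phi_k(a)$ onto the $k$-th interval of $\mathcal B$. Schauder's theorem gives a fixed point, and the signs on the faces force every $\Phi_k$ to vanish there.

For the limit, let $g=q(1-q)\sum_jc_ja_jT_j^2$, a bounded random variable. By (8), $\Gamma_k=\mathbb E_a[gZ_k^2]+o(1)$ as $k\to\infty$. The variables $Z_k^2-1$ are orthogonal and bounded in $L^2$, so they tend weakly to zero. Hence $\Gamma_k\to\Gamma$, and (7) gives the claim. ∎

### 5.4 Global Optimality

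The insider's objective is not concave, so the first-order conditions do not suffice. We confine all profitable deviations to a region where it is concave.

**Lemma 5.4.** *If $\varepsilon$ is below an absolute threshold and $a\in\mathcal B$ solves $\Phi_k(a)=0$ for all $k$, then $\theta=a$ maximizes $J(\cdot\,;v^+)$.*

*Proof.* Put $z=\theta_0$ and $t_k=a_k\theta_k$ for $k\ge1$, so that $u_k=t_k+a_kZ_k$. Since $w$ is independent of $Z_0$, the profit is
$$\mathcal J(z,t)=\mathbb EF(z,w)+G(z,t),\qquad G=\sum_{k\ge1}\frac{c_k}{a_k}\,t_k\,\mathbb E[1-qT_k].$$
Here $\sum_{k\ge1}c_k/a_k\le K\varepsilon^2$, and the formula defines a continuous function on $\mathbb R\times\ell^2$. The candidate is $(a_0,t^*)$ with $t_k^*=a_k^2$. All partial derivatives of $\mathcal J$ vanish there.

Suppose the lemma fails. Then there is a sequence of games with $\varepsilon\to0$, each with a solution $a$ and a strictly profitable deviation $(z,t)$ with nonnegative coordinates. We omit the sequence index. Passing to a subsequence, $a_0\to a_*\in I$. By (9), $\phi(a_*)=0$.

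*Step 1: The small factors offer little profit.* By (6), $q/(1-q)\ge e^{-|a|^2/2}e^{u_k}$ for each $k$. Hence
$$0\le1-qT_k\le(1-T_k)+(1-q)\le Ce^{-u_k}.$$
For all nonnegative $t$, it follows that
$$0\le G\le C\sum_{k\ge1}\frac{c_k}{a_k}\,t_ke^{-t_k}\le C\varepsilon^2.$$

*Step 2: Profitable deviations approach the candidate.* Let $n(t)=\sum_{k\ge1}\log\cosh t_k$. Convexity of $\log\cosh$ gives
$$w\ge n(t)+\Xi,\qquad\Xi=\sum_{k\ge1}\Big(a_kZ_k\tanh t_k-\frac{a_k^2}2\Big),\qquad\mathbb E|\Xi|\le C\varepsilon.$$
Also $w\ge-1$. By Lemma 5.2(i), $F(z,w)\le F(z,n(t))+C|\Xi|$. With Step 1 and (8), this yields
$$\mathcal J(z,t)\le F(z,n(t))+C\varepsilon,\qquad\mathcal J(a_0,t^*)\ge F(a_0,0)-C\varepsilon.$$
Our deviations therefore satisfy $F(z,n(t))\ge F(a_0,0)-2C\varepsilon$.

By Lemma 5.2(i), $z$ stays bounded along the sequence. The function $F$ is jointly continuous in $(a_0,z,w)$, including at $w=\infty$. Lemma 5.2(ii) at the belief $a_*$ then shows that $(a_*,0)$ is the only limit point of $(z,n(t))$. Thus $z\to a_*$ and $|t|\to0$. Also $|t^*|\le K^2\varepsilon^2\to0$.

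*Step 3: Concavity near $(a_*,0)$.* In this step, $(z,t)$ is any point with $|z-a_*|\le1$ and $|t|\le1$. Take a direction with $\dot z^2+|\dot t|^2=1$. The first two derivatives of $w$ along it are
$$\dot w=\sum_{k\ge1}\dot t_kT_k,\qquad\ddot w=\sum_{k\ge1}\dot t_k^2(1-T_k^2).$$
With $\mathbf u=(u_k)_{k\ge1}$, we have $\mathbb E|\mathbf u|^2\le|t|^2+C\varepsilon^2$ and
$$|w|\le|\mathbf u|^2+C\varepsilon^2,\qquad|\dot w|\le|\mathbf u|,\qquad0\le|\dot t|^2-\ddot w\le\min\{1,|\mathbf u|^2\}.$$

The derivatives of $F$ in $(a_0,z,w)$ up to order three are bounded for $a_0\in I$, bounded $z$ and all real $w$. So the second derivative of $\mathbb EF(z,w)$ along the direction is
$$\begin{aligned}&\mathbb E\big[F_{zz}\dot z^2+2F_{zw}\dot z\dot w+F_{ww}\dot w^2+F_w\ddot w\big]\\&\qquad=F_{zz}^*\,\dot z^2+F_w^*\,|\dot t|^2+O\big(|z-a_*|+|a_0-a_*|+|t|+\varepsilon\big).\end{aligned}$$
The stars denote evaluation at $z=a_0=a_*$ and $w=0$. Both starred coefficients are negative by Lemma 5.2.

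Along the same direction, the log odds in (6) have first derivative bounded by $C+|\mathbf u|$ and second derivative bounded by $C$. Each $t_k\mathbb E[1-qT_k]$ therefore has second derivative bounded by $C$, and that of $G$ is $O(\varepsilon^2)$. It follows that, far enough along the sequence, $\mathcal J$ is concave on a fixed open ball around $(a_*,0)$.

*Step 4: Contradiction.* By Step 2, this ball eventually contains both the candidate and the deviation. By concavity and the vanishing partial derivatives, the candidate is at least as good as every point of the ball that differs from it in finitely many coordinates. Such points are dense, so the candidate is optimal on the ball. This contradicts the strict profitability of the deviation. ∎

*Proof of Theorem 5.1.* Choose $\delta_0$ so that $\varepsilon^2\le\delta_0$ meets the thresholds of Lemmas 5.3 and 5.4. Those lemmas, with the reduction following (6), give all the claims. ∎

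### 5.5 The Two-Thirds Law

**Theorem 5.5.** *For a sequence $\lambda_1\ge\lambda_2\ge\cdots\ge0$, the following are equivalent.*

*(a) $\sum_k\lambda_k^{2/3}<\infty$.*

*(b) It is the information spectrum of an Arrow–Debreu game with compact signal space and constant noise intensity that has a pure equilibrium, continuous from $S$ into $H$.*

*(c) It is the information spectrum of a game satisfying Assumption 1 that has a bounded, possibly mixed, equilibrium.*

*Proof.* Compactness gives (b)⇒(c), and Theorem 3.2(i) gives (c)⇒(a).

Assume (a). Take the state space $[0,1]$, and attach $\lambda_k$ to the direction $\sqrt2\cos(\pi kx)$. If only finitely many $\lambda_k$ are positive, use the independent binary factors of Section 2.3.

Otherwise, choose $n\ge1$ with $\sum_{k>n}(\lambda_k/\lambda_1)^{2/3}\le\delta_0$. On directions $1,n+1,n+2,\dots$, use the event game with amplitudes $\sqrt{3/2}\,\lambda_k$. On directions $2,\dots,n$, use independent binary factors with amplitudes $\lambda_k$. The combined game has spectrum $(\lambda_k)$, and it has a pure equilibrium by Theorem 5.1 and Section 2.3.

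The signal space is a product of two-point sets, hence compact. The series for $X$ converges in $H$ uniformly in $s$, so $X$ is continuous. Finally, $\int_0^1v\,dx=0$ and $\|v\|_\infty\le\sqrt3\sum_k\lambda_k<\infty$. For any constant $\sigma$ above this bound, $\eta=1+v/\sigma$ is a family of probability densities with normalized payoff $v$. ∎

If in addition $\sum_kk\lambda_k^{1/3}<\infty$, the series for $X$ converges in $C^1$ uniformly in $s$. The equilibrium then also meets the Hölder requirements of Keller and Tseng.

For the event game, Theorem 4.1 extends the threshold from bounded equilibria to those of finite variance.

**Corollary 5.6.** *Consider the event game with $c_0=1$ and $c_k=b\,d_k$ for $k\ge1$, where $b>0$ and $(d_k)$ is positive and square-summable.*

*(i) If $\sum d_k^{2/3}<\infty$, a bounded pure equilibrium exists for all sufficiently small $b$.*

*(ii) If $\sum d_k^{2/3}=\infty$, no equilibrium of finite variance exists for any $b$.*

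*(iii) If $\sum d_k=\infty$, no equilibrium exists for any $b$.*

*Proof.* Part (i) is Theorem 5.1.

For (ii), reversing $\xi_k$ shows that each $e_k$ is a $\frac23$-separate factor. Apply Theorem 4.1 with one value of $R$ for all $k$. This gives $\mathbb E|X|^2\ge\sum_k\operatorname{Var}\langle X,e_k\rangle=\infty$.

For (iii), the $\xi_k$ are orthonormal in $L^2(\nu)$, and $\langle\mathbf 1_RVe_k,\xi_k\rangle=c_k\,\mathbb P(\zeta=1,\,|X|\le R)$. For large $R$ these numbers are not summable, contrary to Theorem 3.2(ii). ∎

For $d_k=k^{-p}$ with $p>\frac12$, a finite-variance equilibrium thus exists for small $b$ exactly when $p>\frac32$.

## 6 Price Discovery

In Kyle's Gaussian equilibrium, demand does not depend on the volatility of the asset, half of the variance is revealed, and price impact is proportional to volatility. All three scalings change for the small factors of Section 5.

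Write $v_k,P_k,X_k$ for coordinates along $e_k$. Let $\Lambda_{jk}=\mathbb E[\partial_kP_j]$ be the price impact of factor $k$ on factor $j$, averaged over the unconditional law of order flow.

**Proposition 6.1.** *In the equilibrium of Theorem 5.1, as $k\to\infty$,*
$$a_k\sim\Big(\frac{c_k}\Gamma\Big)^{1/3},\qquad\frac{\operatorname{Var}P_k}{\operatorname{Var}v_k}\sim\mathbb E_a[q]\Big(\frac{c_k}\Gamma\Big)^{2/3},\qquad\Lambda_{kk}\sim\frac23\,\frac{c_k^{4/3}}{\Gamma^{1/3}}.$$
*Moreover, $\Lambda_{jk}=0$ for $j\ne k$. Nevertheless, for an insider with news, impact on other factors accounts for a share $1-O(c_k^{2/3})$ of the marginal cost of factor $k$.*

*Proof.* The first relation is Lemma 5.3. By (3) and sign symmetry,
$$\mathbb EP_k^2=\mathbb E[P_kv_k]=\tfrac23c_k^2\,\mathbb E_a[qT_k^2].$$
The weak convergence argument in Lemma 5.3 gives $\mathbb E_a[qT_k^2]\sim a_k^2\,\mathbb E_a[q]$, which proves the second relation. The third follows from Lemma 3.1, since
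$$\Lambda_{kk}=\mathbb E[(v_k-P_k)X_k]=\tfrac23c_ka_k\big(1-\mathbb E_a[qT_k^2]\big).$$

For $j\ne k$, the function $\partial_kP_j=c_ja_kq(1-q)T_jT_k$ is odd in $Y_k$. The law of $Y$ is invariant under reversing $Y_k$, so $\Lambda_{jk}=0$. Finally, the marginal cost equals $c_k$ by (1). Its cross-impact part is the term $a_k^3\Gamma_k$ in (7), which equals $c_k(1-O(a_k^2))$. ∎

The share of a small factor's variance that is revealed in prices is thus of order $c_k^{2/3}$. In these equilibria, the two-thirds condition says that the revealed shares have a finite sum.

The proposition also bears on measurement. An average cross-impact matrix would show no link between the factors, although cross-impact is almost the only thing that restrains trade in the small ones.

## 7 Conclusion

With square-integrable portfolios, the information spectra compatible with a bounded equilibrium of the Keller–Tseng game are exactly those summable to the power $2/3$. For small factors that vary separately, demand is at least of cube-root order, and event uncertainty with a dominant factor attains that order.

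Three questions remain. First, Theorem 5.5 classifies spectra, and does not assert that every game with such a spectrum has an equilibrium. Second, we have not determined the exact class of spectra when portfolios must be Hölder continuous. Third, in the event game with $d_k=k^{-p}$ and $1<p\le\frac32$, we have not excluded equilibria of infinite variance.
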